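# Integral Concurrent Flow with Congestion 2

Claude

*Autonomous unpublished manuscript*

## Abstract

In the basic Integral Concurrent Flow problem (basic-ICF), the input is an undirected $n$-vertex graph with edge capacities $c(e)\ge 1$ and demands $D(t,t')$ between terminals. We look for the largest $\lambda$ such that every pair can be joined by $\lfloor\lambda D(t,t')\rfloor$ paths within the capacities. Chalermsook, Chuzhoy, Ene and Li gave a $\operatorname{poly}\log n$-approximation that exceeds the capacities by a large constant factor. We give a randomized $\operatorname{poly}\log n$-approximation that places at most $\max\{2,c(e)\}$ paths on each edge $e$. Its congestion is therefore at most 2, and it violates no capacity when all capacities are at least 2. The main step is to show that in a unit-capacity graph, all of $K$ given pairs can be routed with congestion 2 if they satisfy the cut condition with slack $\operatorname{poly}\log K$.

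Our guarantee is relative to the optimal fractional solution, and for such guarantees it is best possible up to the exponent of the logarithm. With congestion 1, the gap between fractional and integral solutions can be $\Omega(n^{1/6})$, even in planar graphs. With any fixed congestion $\eta$, it can be $\Omega((\log n/\log\log n)^{1/(\eta+2)})$.

## 1 Introduction

A multicommodity flow may split a demand into arbitrarily small pieces. A basic question in graph routing is how much of such a flow can be retained when the demands must travel on whole paths.

The best understood case is the Edge Disjoint Paths problem (EDP), which asks to connect as many as possible of $k$ given pairs. Its flow relaxation has integrality gap $\Theta(\sqrt n)$ [GVY97, CKS06]. Rao and Zhou [RZ10] showed that the gap is polylogarithmic when the minimum cut is $\Omega(\log^5 n)$. In general graphs, polylogarithmic approximations were obtained with congestion $\operatorname{poly}\log\log n$ by Andrews [And10], with congestion 14 by Chuzhoy [Chu12], and with congestion 2 by Chuzhoy and Li [CL12]. These algorithms choose which pairs to serve, and they may leave most pairs unconnected.

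Chalermsook, Chuzhoy, Ene and Li [CCEL12] introduced basic-ICF, in which every pair must receive its share. An instance consists of a simple undirected $n$-vertex graph with capacities $c(e)$, and demands $D(t,t')$ between terminals. We assume that $c(e)\ge1$, since an edge of smaller capacity cannot carry a path. A collection of paths is a *solution of value $\lambda$* if it joins each pair by at least $\lfloor\lambda D(t,t')\rfloor$ paths. It has *congestion* $\eta$ if each edge $e$ lies on at most $\eta c(e)$ paths. We write $\lambda_{\mathrm{OPT}}$ for the value of the fractional maximum concurrent flow, and $F=\lambda_{\mathrm{OPT}}\sum_{t,t'}D(t,t')$ for its total amount.

The main theorem of [CCEL12] gives a solution of value $\lambda_{\mathrm{OPT}}/\operatorname{poly}\log n$ with constant congestion. We know of no later improvement. The constant is large: one subroutine alone has a congestion bound of 721. Substituting the algorithm of [CL12] does not bring it down to 2, because the construction superimposes several routings on the same edges.

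**Our Results and Techniques.** Our main result reduces the congestion to 2.

**Theorem 1** *There is an efficient randomized algorithm that, given an instance of basic-ICF with capacities $c(e)\ge1$, w.h.p. finds a solution of value $\lambda_{\mathrm{OPT}}/\alpha$ in which each edge $e$ lies on at most $\max\{2,c(e)\}$ paths. Here $\alpha=\operatorname{poly}\log(2+\min\{n,F\})$.*

In particular, basic-ICF has a polylogarithmic approximation with no capacity violation whenever all capacities are at least 2. The ratio can also be bounded in terms of $F$ alone. We have not optimized the exponent of the logarithm, which is larger than in [CCEL12], and we do not treat the group version of ICF.

Theorem 1 follows from a result on unit-capacity graphs. A collection of vertex pairs, possibly with repetitions, satisfies the *cut condition with slack $\beta$* if every cut that separates $d$ of the pairs has at least $\beta d$ edges.

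**Theorem 2** *There are a function $\beta(K)=\operatorname{poly}\log K$, for $K\ge2$, and an efficient randomized algorithm with the following property. Given an undirected multigraph and at most $K$ pairs that satisfy the cut condition with slack $\beta(K)$, the algorithm w.h.p. connects every pair by a path, using each edge at most twice.*

We keep the outer framework of [CCEL12]. It reduces to the case of highly connected terminals, embeds a highly connected graph $H$ into the input graph, and routes in $H$ by the algorithm of [RZ10]. The congestion comes entirely from the embedding, and we replace that part by a construction with two steps.

First, we partition the boundary of any well-linked cluster into groups of polylogarithmic size, so that *all* demands whose endpoints lie in distinct groups can be routed inside the cluster with congestion 2. Chuzhoy [Chu12] proved a statement of this kind with congestion 15 (see [CCEL12, Theorem 8]). We embed an expander by the cut-matching game, as in [Chu12, CL12], using a path-of-sets system of Chekuri and Chuzhoy [CC16]. The difficulty is to attach arbitrary endpoints to the expander without a third unit of congestion. For this we combine a partition theorem for gammoids [BSY21, LMP21] with stable rerouting [CHR03].

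Second, we contract the non-terminal vertices into well-linked clusters, so that a random walk reaches a terminal within logarithmically many steps. The edges of $H$ are sampled terminal-to-terminal walks, no two of which share an edge or a group. Such walks are a known way to sample the Schur complement of a Laplacian [DGGP19]. We show that after our contraction they preserve all terminal cuts. They replace the $Q$-$J$ decomposition and the tendrils of [And10, CCEL12], and they add no congestion.

Finally, we show that, relative to $\lambda_{\mathrm{OPT}}$, neither the congestion nor the polylogarithmic loss can be removed.

**Theorem 3** *For infinitely many $n$ there is a planar instance of basic-ICF, with unit capacities and demands in $\{0,1\}$, in which $\lambda_{\mathrm{OPT}}=\Omega(n^{1/6})$ but no solution of value 1 has congestion 1.*

**Theorem 4** *Fix an integer $\eta\ge1$. For infinitely many $n$ there is an instance of basic-ICF, with unit capacities and demands in $\{0,1\}$, in which $\lambda_{\mathrm{OPT}}=\Omega((\log n/\log\log n)^{1/(\eta+2)})$ but no solution of value 1 has congestion $\eta$.*

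These are integrality gaps, not hardness results. The first uses the crossing gadget familiar from [GVY97], and the second adapts the random construction of [ACG+10].

**Organization.** Section 2 collects known tools. Section 3 treats routing inside clusters, and Section 4 constructs $H$. We prove Theorem 2 in Section 5, and Theorems 3 and 4 in Section 6. The Appendix proves the rerouting lemma and derives Theorem 1 from Theorem 2.

## 2 Preliminaries

Except in Appendix B, graphs have unit capacities and may have parallel edges. Logarithms are to base 2. We freely shorten walks to paths. The set of edges leaving a vertex set $S$ is denoted by $\operatorname{out}(S)$.

**Cuts, Flows and Edge-Disjoint Paths.** If $K\ge 2$ pairs satisfy the cut condition with a suitable slack $O(\log K)$, then they can simultaneously send one flow unit each [LLR95, AR98]. In a connected weighted graph on $n$ vertices, for each integer $j\ge 1$, at most $n^{2j}$ cuts have weight at most $j$ times the minimum [KS96].

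**Theorem 5 ([RZ10])** *Suppose a graph has at most $m$ edges and minimum cut $\Omega(\log^5m)$, and at most $m$ given pairs can simultaneously send one flow unit each. Then an efficient randomized algorithm w.h.p. routes an $\Omega(1/\log^{10}m)$ fraction of the pairs on edge-disjoint paths.*

Parallel edges and repeated terminals are allowed here, since each vertex can be replaced by a clique of size $\Theta(m)$.

**Well-Linkedness.** A vertex set $\Gamma$ is *$\phi$-well-linked in a graph* if every partition $(U,U')$ of the vertices satisfies $|E(U,U')|\ge\phi\min\{|\Gamma\cap U|,|\Gamma\cap U'|\}$. A vertex set $X$ is a *$\phi$-well-linked cluster* if every partition $(U,U')$ of $X$ satisfies
$$|E(U,U')|\ge\phi\min\{|\operatorname{out}(U)\cap\operatorname{out}(X)|,\ |\operatorname{out}(U')\cap\operatorname{out}(X)|\}.$$

**Theorem 6 ([CKS05]; see [CCEL12, Theorem 18])** *A vertex set $S$ with $|\operatorname{out}(S)|=b\ge1$ can be efficiently partitioned into $\Omega(1/\log^{1.5}(2b))$-well-linked clusters $X$ with $\sum_X|\operatorname{out}(X)|\le2b$.*

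**Path-of-Sets Systems.** A *linkage* between two vertex sets of size $q$ is a set of $q$ vertex-disjoint paths joining them. A set is *node-well-linked* if any two of its subsets of equal size have a linkage. A *strong path-of-sets system* of length $\ell$ and width $w$ consists of:

- Disjoint vertex sets $S_1,\dots,S_\ell$, and disjoint $w$-element subsets $A_j,B_j\subseteq S_j$. In the graph induced by $S_j$, both $A_j$ and $B_j$ are node-well-linked, and any subsets of $A_j$ and $B_j$ of equal size have a linkage.
- For each $j<\ell$, a linkage from $B_j$ to $A_{j+1}$. All these paths are vertex-disjoint and have no inner vertex in $\bigcup_j S_j$.

Concatenating linkages gives $w$ vertex-disjoint paths, which we call *rails*. Each rail starts in $A_1$ and contains exactly one vertex of every $A_j$. We use the following weak form of [CC16, Theorem 6.1], in which the exponents are left unspecified.

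**Theorem 7 ([CC16])** *There is a constant $C_0$ with the following property. Let $Y$ be a graph of maximum degree at most 4, and let $\Gamma$ be a set of $b\ge4$ vertices of degree 1 that is $\phi$-well-linked in $Y$, where $0<\phi<1$. Let $\ell>2$ be an integer, let $\theta=(\phi/(\ell\log b))^{C_0}$, and suppose that $w=\lfloor\theta b\rfloor>2$. Then an efficient randomized algorithm w.h.p. finds a strong path-of-sets system of length $\ell$ and width $w$, such that $Y$ contains at least $\theta w$ vertex-disjoint paths from $\Gamma$ to $A_1$.*

Because degrees are bounded, expressing the last condition by paths, flows or edge cuts affects only $C_0$.

**The Cut-Matching Game.** The game is played on an even number $h$ of vertices. In each round the cut player names a bisection and receives an arbitrary perfect matching across it. The matchings define a *lazy walk*: at step $j$ it crosses its edge of the $j$th matching with probability $1/2$, and otherwise stays where it is.

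**Theorem 8 ([KRV09])** *The cut player has an efficient randomized strategy that achieves the following within $O(\log^2h)$ rounds, with probability at least $1/2$: the lazy walk from any vertex ends at any given vertex with probability at least $1/(2h)$.*

**Gammoids.** Given vertex sets $\Gamma$ and $A^*$, call $Z\subseteq\Gamma$ *independent* if it has a linkage to a subset of $A^*$. This defines a matroid, called a gammoid. By [Edm65], $\Gamma$ is a union of $\kappa$ independent sets if $|Z|\le\kappa\cdot\operatorname{rank}(Z)$ for all $Z\subseteq\Gamma$.

**Theorem 9 ([BSY21, LMP21])** *If $\Gamma$ is a union of $\kappa\ge2$ independent sets, then it can be efficiently partitioned into groups of size at most $2\kappa-2$, so that every set with at most one element in each group is independent.*

**The Local Lemma.** We use the following special case of [MT10].

**Theorem 10** *Consider polynomially many efficiently checkable bad events, determined by independent variables that can be sampled efficiently. Suppose that for each bad event, the events sharing a variable with it, itself included, have total probability at most $1/4$. Then an outcome avoiding all bad events can be found in expected polynomial time.*

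**Rerouting.** The next lemma is a form of the stable matching argument of [CHR03] and [CCEL12, Lemma 8]. Its proof is in Appendix A.

**Lemma 1** *Let $\mathcal Q$ and $\mathcal R$ each be a collection of edge-disjoint paths. One end of each $R\in\mathcal R$ is designated as its head, and some ends of paths in $\mathcal Q$ are marked. We can efficiently find an injective map $\sigma$ from a subset of the marked ends to $\mathcal R$, and subgraphs $U_Q\subseteq Q\cup\bigcup\mathcal R$ for $Q\in\mathcal Q$, such that:*

1. *The subgraphs $U_Q$ and the paths of $\mathcal R$ outside the image of $\sigma$ are pairwise edge-disjoint.*
2. *For each marked end $x$ of $Q$, the subgraph $U_Q$ contains a path from $x$ to the head of $\sigma(x)$ if $\sigma(x)$ is defined, and contains $Q$ otherwise.*

**Randomness.** We analyze our algorithms assuming that Theorem 7 returns correct systems. An incorrect system matters only if a linkage that we request does not exist, which a flow computation detects. In that case we recompute this system alone and repeat the later steps. A correct system is never recomputed, so the expected number of repetitions is at most linear in the number of systems. The other random steps succeed with constant probability, and we repeat them until the required routing is found.

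## 3 Routing on Well-Linked Clusters

**Theorem 11** *There is a constant $C_1$ with the following property. Let $X$ be a $\phi$-well-linked cluster of $G$, where $0<\phi\le1/2$, such that $G[X]$ is connected and $|\operatorname{out}(X)|\le b$, where $b\ge4$. An efficient randomized algorithm partitions $\operatorname{out}(X)$ into groups of size at most $(\log b/\phi)^{C_1}$ such that the following holds. Given any pairs of edges of $\operatorname{out}(X)$, with all their edges in distinct groups, we can efficiently connect all the pairs inside $G[X]$ with congestion 2.*

**Proof:** If $|\operatorname{out}(X)|\le(\log b/\phi)^{C_1}$, we use a single group, and there is nothing to route. So we may assume that $b=|\operatorname{out}(X)|>(\log b/\phi)^{C_1}$.

**Step 1: Reducing the degrees.** Replace each vertex of $X$ of degree $d$ in $G$ by a $d\times d$ grid, and attach its edges to distinct vertices of the first row. Let each edge of $\operatorname{out}(X)$ end at a new leaf. Call the resulting graph $Y$, and the set of new leaves $\Gamma$. The maximum degree of $Y$ is at most 4. It suffices to route pairs of leaves in $Y$, since the grids can then be contracted.

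The set $\Gamma$ is $\phi$-well-linked in $Y$. To see this, consider a cut that splits the first row of a grid into parts of sizes $a\le a'$. It contains at least $a$ edges of this grid: if both sides contain a whole column then it cuts every row, and otherwise it cuts at least $a$ columns. Moving each grid to the majority side of its first row therefore does not enlarge the cut. If $y$ leaves are then separated from their grids, the well-linkedness of $X$ shows that the cut has at least $y+\phi(s-y)\ge\phi s$ edges, where $s$ is the smaller number of leaves on a side.

**Step 2: Defining the groups.** Let $\gamma=O(\log^2b)$ bound the number of rounds in Theorem 8 for all $h\le b$. Let $M$ be the least power of 2 with $M\ge64(\gamma+1)^2$, and let $\ell=\gamma+\log M+2$. Apply Theorem 7, and set $p=\lfloor\theta w/(3M)\rfloor$. If $C_1$ is large enough, then $w>2$, $p\ge1$ and $b/p\le(\log b/\phi)^{O(1)}$, with an exponent that does not depend on $C_1$.

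Fix $p$ vertex-disjoint paths from $\Gamma$ to $A_1$, and let $A^*\subseteq A_1$ be the set of their ends. We claim that in the gammoid defined by $\Gamma$ and $A^*$,
$$|Z|\le\kappa\cdot\operatorname{rank}(Z)\quad\text{for all }Z\subseteq\Gamma,\qquad\text{where }\kappa=\lceil8b/(\phi p)\rceil.$$

By Menger's theorem, some set $W$ of $\operatorname{rank}(Z)$ vertices meets all paths from $Z$ to $A^*$. If $|W|\ge p/2$, the claim follows from $|Z|\le b$. Otherwise, let $U$ consist of $W$ and all vertices reachable from $Z\setminus W$ in $Y-W$. Then $Z\subseteq U$, and at most $4|W|$ edges leave $U$. At least $p/2$ of the fixed paths avoid $W$, and their first vertices lie outside $U$. Hence
$$4|W|\ge\phi\min\{|Z|,p/2\}\ge\phi|Z|p/(2b),$$
which proves the claim.

Theorem 9 now gives the groups. Their size is at most $2\kappa\le(\log b/\phi)^{C_1}$.

**Step 3: Attaching the demands.** Let $Z\subseteq\Gamma$ be the set of leaves of the given pairs. It is independent, so $|Z|\le p$ and there is a linkage $\mathcal Q$ from $Z$ into $A_1$.

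Temporarily add a pendant edge at each vertex of $A_1$. Append it to the rail that starts there, and to the path of $\mathcal Q$ that ends there, if there is one. Apply Lemma 1 to $\mathcal Q$ and the rails, with the vertices of $Z$ as marked ends and the new vertices as heads. Each $z\in Z$ obtains a path to a new vertex. These paths are edge-disjoint, so they use distinct pendant edges.

After removing the pendant edges, we have edge-disjoint paths $Q_z$ from the vertices $z\in Z$ to distinct vertices $a_z\in A_1$. At least $w-|Z|\ge2M|Z|$ rails share no edge with these paths. From these rails choose $h=M|Z|$ *outer* rails and $h$ other, *core*, rails.

Two equally large sets of rails can be matched inside $S_j$, by a linkage between their vertices in $A_j$. We use each $S_j$ for at most one linkage, and call its paths *links*.

- In $S_1$, link the vertices $a_z$ to $|Z|$ outer rails. Each $z$ now owns one rail.
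- In each of the next $\log M$ sets, link the owned rails to equally many unowned outer rails. A newly linked rail goes to the owner of its partner. In the end each $z$ owns $M$ outer rails.
- In the next set, link the outer rails to the core rails. Let $C_z$ be the set of $M$ core rails linked to the rails of $z$. The sets $C_z$ partition the core.
- In the last $\gamma$ sets, play the cut-matching game on the core rails, answering each bisection with a linkage. Replay the game until the conclusion of Theorem 8 holds; this can be checked directly.

The paths $Q_z$ and the chosen rails form one edge-disjoint family. The links form another. So it suffices to connect the pairs in such a way that each member of these two families serves at most one pair.

Each $z$ reaches every rail of $C_z$ through $Q_z$ and its own outer rails and links. Consider the graph whose vertices are the core rails and whose edges are the matchings of the game. It remains to find vertex-disjoint connected subgraphs in this graph, one for each pair $(z,z')$, meeting both $C_z$ and $C_{z'}$.

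**Step 4: Routing in the core.** Independently for each pair $i=(z,z')$, choose a uniformly random core rail $y$. Run two lazy walks, from uniformly random elements of $C_z$ and of $C_{z'}$, each conditioned to end at $y$. Let $V_i$ be the set of rails they visit. Then $V_i$ is connected, it meets $C_z$ and $C_{z'}$, and $|V_i|\le2(\gamma+1)$.

An unconditioned walk ends at $y$ with probability at least $1/(2h)$, while $y$ is chosen with probability $1/h$. So each trajectory is at most twice as likely as it is without conditioning. The steps of the lazy walk are doubly stochastic, and the sets $C_z$ partition the core. Hence, at any fixed time, the expected number of unconditioned walks at a given rail is $1/M$. It follows that $\sum_i\Pr[v\in V_i]\le2(\gamma+1)/M$ for every core rail $v$. Therefore, for every $i$,
$$\sum_{i'\ne i}\Pr[V_i\cap V_{i'}\ne\emptyset]\le\frac{4(\gamma+1)^2}{M}\le\frac1{16}.$$

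Take the events $V_i\cap V_{i'}\ne\emptyset$ as the bad events. Each depends on two variables, so Theorem 10 applies and yields disjoint sets $V_i$. □

## 4 Graph Decomposition and Sampling

We now construct the graph $H$. For a set $\mathcal T$ of terminals and $\emptyset\ne A\subsetneq\mathcal T$, let $\operatorname{cut}(A)$ be the size of a minimum cut of $G$ separating $A$ from $\mathcal T\setminus A$.

**Theorem 12** *The following holds for every sufficiently large constant $C_2$. Let $G$ be a connected graph with a set $\mathcal T$ of at least two terminals, whose degrees sum to at most $m$, where $m\ge4$. Let $\Lambda=\lceil\log m\rceil^{C_2}$, and assume that $\operatorname{cut}(A)\ge\Lambda^2$ for all $A$. Then an efficient randomized algorithm constructs a multigraph $H$ on $\mathcal T$ with at most $m$ edges, and for each $e\in E(H)$ a path $P_e$ of $G$ joining the ends of $e$, such that:*

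1. *The paths $P_e$ cause congestion at most 2.*
2. *With probability at least $3/4$, $|\operatorname{out}_H(A)|\ge\operatorname{cut}(A)/\Lambda$ for all $A$.*

The proof occupies the rest of this section.

**Step 1: The decomposition.** Apply Theorem 6 to $V(G)\setminus\mathcal T$. While some family of current clusters, with union $S$, satisfies $\sum_{X\subseteq S}|\operatorname{out}(X)|>2|\operatorname{out}(S)|$, replace this family by the partition of $S$ from Theorem 6. Such a family can be found by a minimum cut computation, namely by minimizing $2|\operatorname{out}(S)|+\sum_{X\not\subseteq S}|\operatorname{out}(X)|$ over unions $S$ of clusters.

The sum $\sum_X|\operatorname{out}(X)|$ starts at no more than $2m$ and decreases with each replacement. So the process ends, and all clusters are $\Omega(1/\log^{1.5}m)$-well-linked. They also induce connected subgraphs, since $G$ is connected.

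Contract every cluster into a node, delete loops, and call the resulting graph $\hat G$. Degrees in the rest of the section refer to $\hat G$. Every set $S$ of cluster nodes satisfies
$$|\operatorname{out}(S)|\ge\tfrac12\sum_{v\in S}\deg(v).\tag{1}$$

For a function $f$ on the nodes, let $\mathcal E(f)=\sum_{uv\in E(\hat G)}(f(u)-f(v))^2$. Suppose that $f$ vanishes on $\mathcal T$. Applying (1) to the level sets of $f^2$, and then the Cauchy–Schwarz inequality, gives
$$\tfrac12\sum_v\deg(v)f(v)^2\le\sum_{uv}|f(u)^2-f(v)^2|\le\Big(2\,\mathcal E(f)\sum_v\deg(v)f(v)^2\Big)^{1/2}.$$
Thus, as in Cheeger's inequality,
$$\sum_v\deg(v)f(v)^2\le8\,\mathcal E(f).\tag{2}$$

**Step 2: Random walks.** An *excursion* is a directed walk $W=(v_0,e_1,v_1,\dots,e_t,v_t)$ in $\hat G$, of length $|W|=t\ge1$, whose ends are terminals and whose inner nodes are clusters. Its weight is
$$\omega(W)=\prod_{0<i<t}\frac1{\deg(v_i)}.$$
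This is the probability that a random walk starting with $e_1$ follows $W$. It does not change when $W$ is reversed.

The total weight of all excursions is $m_0=\sum_{t\in\mathcal T}\deg(t)\le m$. The excursions containing a given edge $uv$ have total weight at most 2. Indeed, cutting an excursion at a traversal from $u$ to $v$ leaves a random-walk trajectory from $u$ to $\mathcal T$ and one from $v$ to $\mathcal T$, and each kind has total probability 1.

Let $\omega(A)$ be the total weight of the excursions from $A$ to $\mathcal T\setminus A$.

**Lemma 2** *There is $\tau=O(\log m)$ such that $\sum_{|W|>\tau}|W|^2\omega(W)\le1$. Moreover, $\omega(A)\ge\operatorname{cut}(A)/144$ for all $A$.*

**Proof:** Let $J$ be the matrix indexed by cluster nodes with $J_{uv}=|E(u,v)|/\sqrt{\deg(u)\deg(v)}$. By (2), its largest eigenvalue is at most $7/8$. Since $J$ is symmetric and nonnegative, $\|J\|\le7/8$. Let $y_v=|E(v,\mathcal T)|/\sqrt{\deg(v)}$, so that $\|y\|^2\le m$. The excursions of length $t\ge2$ have total weight $y^{\top}J^{t-2}y\le m(7/8)^{t-2}$. This gives the first assertion.

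Let $f(v)$ be the probability that a random walk from $v$ first meets $\mathcal T$ in $A$. The function $f$ equals 1 on $A$, equals 0 on $\mathcal T\setminus A$, and is harmonic elsewhere. Hence
$$\omega(A)=\sum_{a\in A}\ \sum_{av\in E(\hat G)}(1-f(v))=\mathcal E(f).$$

The function $g=\min\{f,1-f\}$ vanishes on $\mathcal T$, and $\mathcal E(g)\le\mathcal E(f)$. An edge $uv$ with $f(u)>1/2\ge f(v)$ has either $f(u)-f(v)\ge1/4$ or $g(v)\ge1/4$. These edges form a cut separating $A$ from $\mathcal T\setminus A$. By (2),
$$\operatorname{cut}(A)\le16\,\mathcal E(f)+16\sum_v\deg(v)g(v)^2\le144\,\mathcal E(f).\qquad\square$$

**Step 3: Good excursions.** Let $\rho=\operatorname{poly}\log m$ bound the group size in Theorem 11 for all our clusters. Call a cluster *large* if its degree exceeds $8\rho\tau^2$, and *small* otherwise. Partition the boundary of each large cluster by Theorem 11. The boundary of each small cluster forms a single group.

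Theorem 11 cannot serve a path that enters and leaves a large cluster through the same group, so we exclude such paths. An excursion is *twisted* if there are $i\le j$ such that $v_i=v_j$ is a large cluster and $e_i,e_{j+1}$ lie in the same group of this cluster. An excursion is *good* if it is not twisted and has length at most $\tau$. Let $\mu(A)$ be the weight of the good excursions from $A$ to $\mathcal T\setminus A$.

**Lemma 3** *For all $A$, $\mu(A)\ge\operatorname{cut}(A)/288$.*

**Proof:** Let $f$ be as in Lemma 2. Fix a large cluster $X$ and a closed walk at $X$ through cluster nodes, possibly of length zero. Let $\zeta$ be the product of $1/\deg(v)$ over the node sequence of this walk. For an edge $e$ joining $X$ to $u$, let $a_e=f(u)$ and $b_e=1-f(u)$. Put $a=\sum_e a_e$ and $b=\sum_e b_e$, so that $a+b=\deg(X)$.

Consider the triples $(W,i,j)$ in which $W$ is an excursion from $A$ to $\mathcal T\setminus A$ whose part from $v_i$ to $v_j$ is the fixed closed walk. Give each triple the weight $\omega(W)$. The triples with $e_i=e$ and $e_{j+1}=e'$ have total weight $\zeta a_eb_{e'}$. So all the triples together weigh $\zeta ab$. Those with $e$ and $e'$ in a common group weigh at most
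$$\zeta\rho\min\{a,b\}\le\frac{2\rho}{\deg(X)}\,\zeta ab\le\frac{\zeta ab}{4\tau^2}.$$

Now sum over all large clusters and all closed walks. An excursion $W$ appears in at most $|W|^2$ triples. By Lemma 2, the twisted excursions from $A$ to $\mathcal T\setminus A$ therefore weigh at most
$$\frac{\tau^2\omega(A)+1}{4\tau^2}\le\frac{\omega(A)}4+1.$$
The excursions longer than $\tau$ weigh at most 1. Since $\omega(A)\ge\Lambda^2/144\ge8$, we get $\mu(A)\ge\omega(A)/2$. □

**Step 4: Sampling.** Two excursions *conflict* if they share an edge or contain edges of a common group. Every edge lies in at most two groups, each of size at most $8\rho\tau^2$. So the excursions that conflict with a given good excursion have total weight at most
$$\Delta=32\rho\tau^3=\operatorname{poly}\log m.$$

Draw $s=\lfloor m_0/(8\Delta)\rfloor$ independent excursions from the distribution $\omega/m_0$, by running random walks. Keep a sample if it is good, has distinct ends, and conflicts with no earlier good sample. Each kept sample gives an edge of $H$ between its ends.

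To define the paths $P_e$, turn each kept excursion into a simple path: on reaching a node, jump to the last visit to that node. Different paths share no edge and no group. In particular, each small cluster lies on at most one path, which we complete arbitrarily inside the cluster. Since kept excursions are not twisted, all the edges by which the paths enter and leave a large cluster lie in distinct groups. Theorem 11 completes these paths with congestion 2. This proves property 1.

For property 2, fix $A$ and write $\mu=\mu(A)$. Call an excursion *useful* if it is good and goes from $A$ to $\mathcal T\setminus A$. If the $i$th sample is good, let $Y_i$ be the weight of the useful excursions that conflict with it. Otherwise let $Y_i=0$.

The variables $Y_i$ are independent and lie in $[0,\Delta]$. Conflict is symmetric, so $\mathbf E[Y_i]\le\mu\Delta/m_0$, and $\mathbf E[\sum_iY_i]\le\mu/8$. By the Chernoff bound, $\sum_iY_i\le\mu/2$ except with probability $e^{-\Omega(\mu/\Delta)}$.

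Let $I_i=1$ if the $i$th sample is useful and kept, or if $\sum_{j<i}Y_j>\mu/2$. Otherwise let $I_i=0$. Whatever the earlier samples are, $I_i=1$ with probability at least $\mu/(2m_0)$. For large $C_2$ we have $m_0\ge\mu\ge8\Delta$, and so $s\ge m_0/(16\Delta)$. Thus $\sum_iI_i$ dominates a binomial variable with mean at least $\mu/(32\Delta)$. Combining the two bounds,
$$\Pr\left[|\operatorname{out}_H(A)|<\frac{\mu(A)}{64\Delta}\right]\le2e^{-\Omega(\mu(A)/\Delta)}.$$

Reversal preserves goodness and weight, so $\mu(\cdot)$ is the cut function of a weighted graph on $\mathcal T$. By Lemma 3 its minimum cut is $\mu_{\min}\ge\Lambda^2/288$. By cut counting, the probability of a failure for some $A$ is at most
$$\sum_{j\ge1}4m^{2(j+1)}e^{-\Omega(j\mu_{\min}/\Delta)}.$$
For large $C_2$, this sum is below $1/4$, and also $288\cdot64\Delta\le\Lambda$. Together with Lemma 3, this gives property 2 and completes the proof of Theorem 12. □

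## 5 An Algorithm for basic-ICF

We now prove Theorem 2, following the recursive scheme of [CCEL12, Section 4]. We begin with highly connected graphs, using the splitting argument from that paper.

**Lemma 4** *Let $m\ge 4$ and $\Lambda=\lceil\log m\rceil^{C_2}$, with $C_2$ sufficiently large. Suppose $H$ has at most $m$ edges and minimum cut at least $\Lambda$, and at most $m$ pairs satisfy the cut condition in $H$ with slack $\Lambda$. Then an efficient randomized algorithm routes all the pairs on edge-disjoint paths.*

**Proof:** Assign each edge independently and uniformly to one of $x=\Theta(\log^{11}m)$ spanning subgraphs. By the Chernoff bound and cut counting, with probability at least $3/4$ every subgraph retains at least a $1/(2x)$ fraction of every cut.

Each subgraph then has minimum cut at least $\Lambda/(2x)$ and satisfies the cut condition with slack $\Lambda/(2x)$. So it can route all the pairs fractionally, and Theorem 5 applies to it. Use the subgraphs in turn, each time routing an $\Omega(1/\log^{10}m)$ fraction of the remaining pairs. After $x$ rounds no pair remains. □

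Fix an integer $C_2$ that is large enough for Theorem 12 and Lemma 4, and set
$$m=\max\{K,K_0\}^3,\quad\Lambda=\lceil\log m\rceil^{C_2},\quad L=2\Lambda^2,\quad N=2L+1,\quad\beta=LN.$$
Here $K_0$ is a constant large enough to ensure that $2\beta K^2\le m$. Note that $\beta=\operatorname{poly}\log K$.

We keep these parameters and the graph $G$ fixed, and use induction on the number of pairs. Let $\mathcal M$ be the current nonempty collection of pairs, and call their vertices terminals. We may assume that the two vertices of each pair are distinct.

**Finding a highly connected set.** Start with $S=V(G)$. Suppose $G[S]$ has a cut of at most $L/2$ edges with terminals on both sides. Then replace $S$ by the side incident to fewer edges of $\operatorname{out}(S)$, and repeat. This preserves the bound $|\operatorname{out}(S)|\le L$.

At the end, $S$ contains a terminal, and every cut of $G[S]$ that separates terminals has more than $L/2$ edges. Since $\beta>L$, no pair has exactly one vertex in $S$. So the collection $\mathcal M_S$ of pairs inside $S$ is nonempty, and all other pairs lie entirely outside $S$.

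**Lemma 5** *We can efficiently find $N$ paths in $G[S]$ for each pair of $\mathcal M_S$, with total congestion at most 2.*

**Proof:** A cut of $G[S]$ that separates $d\ge1$ pairs of $\mathcal M_S$ has at least $\beta d-L\ge\beta d/2$ edges.

The terminals in $S$ lie in a single component of $G[S]$. In this component, join each terminal $t$ to a new vertex $t'$ by $\beta K$ parallel edges, and move the pairs to the new vertices. The new vertices have total degree at most $2\beta K^2\le m$. If a nonempty proper subset $A$ of them separates $d$ pairs, then
$$\operatorname{cut}(A)\ge\max\{L/2,\ \beta d/2\}=\Lambda^2\max\{1,Nd\}.$$

Theorem 12 therefore gives a graph $H$ with minimum cut at least $\Lambda$, in which $N$ copies of each pair satisfy the cut condition with slack $\Lambda$. There are at most $NK\le m$ such copies. Route them by Lemma 4, replace each edge $e$ of $H$ by $P_e$, and contract the added edges. □

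**Combining the solutions.** Let $2G$ be the graph $G$ with every edge doubled. Routings with congestion 2 in $G$ correspond to edge-disjoint routings in $2G$.

By induction, route $\mathcal M\setminus\mathcal M_S$ on edge-disjoint paths in $2G$. Call their maximal nontrivial subpaths inside $S$ *segments*. Each segment is entered and left through two of the at most $2L$ edges of $2G$ leaving $S$. So there are at most $L$ segments.

Lemma 5 gives a collection $\mathcal R_i$ of $N$ paths for each pair $(s_i,t_i)\in\mathcal M_S$, and all these paths are edge-disjoint in $2G[S]$. We process these pairs one at a time. For pair $i$, apply Lemma 1 to the current segments, with both ends marked, and to $\mathcal R_i$, with every head at $t_i$.

For each segment $Q$, the subgraph $U_Q$ either contains $Q$ or connects both ends of $Q$ to $t_i$. So we can replace $Q$ by a path in $U_Q$ with the same ends. The segments remain edge-disjoint and inside $S$. There are at most $2L<N$ marked ends, so some $P_i\in\mathcal R_i$ is edge-disjoint from all the new segments. We assign $P_i$ to pair $i$.

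Later replacements use only edges of the current segments and of collections $\mathcal R_j$ with $j\ne i$. Hence they never use an edge of $P_i$. In the end, all pairs of $\mathcal M$ are routed edge-disjointly in $2G$. The recursion has at most $K$ levels, with one call on each. This proves Theorem 2. □

## 6 Gaps Between Fractional and Integral basic-ICF

In both constructions, parallel edges can be removed by subdivision without affecting the bounds.

### 6.1 Proof of Theorem 3

Take a cubic expander on $k$ terminals, and let each of its edges be a pair with demand 1. Let $q=\lfloor\epsilon\sqrt k\rfloor$, for a small constant $\epsilon>0$.

Draw $2q$ curves in the plane for each pair, so that any two curves cross $O(1)$ times and no three cross at one point. Replace each crossing by two adjacent vertices of degree 3, whose common edge is used by both curves. The resulting graph is planar and has $n=O(q^2k^2)=O(k^3)$ vertices. Its terminals have degree $6q$. Sending half a flow unit along each curve shows that $\lambda_{\mathrm{OPT}}\ge q=\Omega(n^{1/6})$.

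Suppose that edge-disjoint paths connect all the pairs. A non-terminal vertex has degree 3, so it lies on at most one path. Take the union of the paths and suppress its non-terminal vertices. We obtain a planar multigraph on the $k$ terminals, with degrees at most $6q$, that routes all the pairs edge-disjointly.

By the planar separator theorem [LT79], for large $k$ this multigraph has a set of between $k/3$ and $2k/3$ terminals with $O(q\sqrt k)=O(\epsilon k)$ outgoing edges. By expansion, this set separates $\Omega(k)$ pairs. This is a contradiction when $\epsilon$ is small. □

### 6.2 Proof of Theorem 4

Let $q$ be a large integer, and set
$$r=\eta+1,\qquad a=rq,\qquad\ell=16\eta r(8a)^r,\qquad g=4\eta a\ell.$$
There are $K$ pairs $(s_i,t_i)$, where $K$ is a multiple of $8r$ chosen below. Each pair has $a$ *canonical paths*, so there are $N=aK$ canonical paths in all.

For each of $\ell$ layers, independently partition the canonical paths into *blocks* of size $r$, uniformly at random. Each block has its own *special edge*. A canonical path of pair $i$ runs from $s_i$ through the special edges of its $\ell$ blocks, in order, to $t_i$. It uses $\ell+1$ private connecting edges.

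The graph has at most $2N\ell$ edges. Sending $1/r$ flow units on each canonical path shows that $\lambda_{\mathrm{OPT}}\ge q$. We need two properties of the random partitions.

*(a) Every set of $K/4$ canonical paths contains more than $\eta N$ blocks.*

Fix such a set. In each layer, reveal $K/(8r)$ blocks one by one, each time the block of a still unassigned member of the set. At least $K/8$ members remain unassigned throughout. So each revealed block lies inside the set with conditional probability at least $(8a)^{-\eta}$. The number of blocks inside the set thus dominates a binomial variable with mean
$$\frac{\ell K}{8r}(8a)^{-\eta}=16\eta N.$$
By the Chernoff and union bounds, (a) fails with probability at most $2^Ne^{-2N}\le1/4$.

For the second property, form a bipartite multigraph between pairs and blocks. It has an edge between pair $i$ and block $B$ for each canonical path of $i$ in $B$. Call a pair *tree-like* if its ball of radius $2g+1$ in this multigraph is a tree.

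*(b) At least $3K/4$ pairs are tree-like.*

Exploring such a ball reveals at most $Z=(a\ell)^{O(g)}$ block members. A cycle appears only if a revealed member belongs to a pair that has already been seen. This happens with probability $O(Z^2/K)$, which is at most $1/16$ for a suitable $K=\Theta(Z^2)$. By Markov's inequality, (b) fails with probability at most $1/4$.

Fix an instance satisfying (a) and (b). It has $\log n=O(g\log(a\ell))=O(q^{\eta+2}\log q)$, so $q$ is as large as Theorem 4 requires.

Suppose that simple paths with congestion $\eta$ connect all the pairs. Their total length is at most $2\eta N\ell=gK/2$. So we can choose $K/4$ tree-like pairs whose paths have length at most $g$.

Consider one such pair $i$. Its path stays within the canonical paths of pairs at distance at most $2g$ from $i$ in the bipartite multigraph. For each such pair $j$, the canonical paths are internally disjoint and form a graph $\Theta_j$ of girth $4\ell+2$. The graphs $\Theta_j$ are glued along single special edges in the pattern of a tree, so their union also has girth $4\ell+2$.

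Consequently, every detour of the path outside $\Theta_i$ joins the two ends of a special edge of $\Theta_i$ and has length more than $4\ell$. There are at most $g/(4\ell)=\eta a$ detours. Replacing them by their special edges turns the path into a canonical path of pair $i$.

We have obtained $K/4$ canonical paths, with at most $\eta aK/4<\eta N$ detours in total. By (a), they contain a block whose special edge none of them bypasses. This edge carries $r>\eta$ paths, a contradiction. □

## A Proof of Lemma 1

Form a bipartite multigraph between the marked ends and $\mathcal R$. For each marked end $x$ of a path $Q$, and each edge $e$ shared by $Q$ and some $R\in\mathcal R$, join $x$ to $R$ by an edge labeled $e$. The end $x$ prefers labels closer to $x$ along $Q$. The path $R$ prefers labels closer to its head, with ties broken arbitrarily. Everyone prefers being matched to being unmatched. The deferred acceptance algorithm finds a stable matching, which defines $\sigma$.

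For a marked end $x$ of $Q$, let $Q_x$ be the part of $Q$ from $x$ up to, but not including, the label of its matching edge. If $x$ is unmatched, let $Q_x=Q$. For $R\in\mathcal R$, let $R^+$ be the part of $R$ from the label of its matching edge, inclusive, to its head. If $R$ is unmatched, let $R^+=R$.

Let $U_Q$ be the union of $Q_x$ and, when it is defined, $\sigma(x)^+$, over the marked ends $x$ of $Q$. Property 2 is immediate.

Property 1 can fail only if some edge $e$ lies in both $Q_x$ and $R^+$, where $R$ is not matched to an end of $Q$. If $R$ is matched, then its label lies on another path of $\mathcal Q$, and so differs from $e$. Both $x$ and $R$ therefore strictly prefer the edge labeled $e$ to their present situation. This contradicts stability. □

## B Arbitrary Edge Capacities and Demands

We derive Theorem 1 from Theorem 2. Let
$$K=\max\{2,\min\{n^4,\lceil F\rceil\}\},\qquad\beta=\beta(K),\qquad\alpha=8\beta.$$
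We must route $d(t,t')=\lfloor\lambda_{\mathrm{OPT}}D(t,t')/\alpha\rfloor$ paths for each pair. Paths are output with multiplicities.

Compute an optimal fractional solution, and scale down each commodity so that it sends exactly $d(t,t')$ units. The resulting flow $f$ puts at most $c(e)/\alpha$ on each edge $e$. Decompose it into at most $n^4$ paths, and output $\lfloor f(P)\rfloor$ copies of each path $P$.

The remaining demands are integers whose sum is at most $K$. We view them as at most $K$ unit pairs. The fractional parts of $f$ route them with at most $c(e)/\alpha$ flow on each edge. So a cut that separates $d$ of these pairs has capacity at least $\alpha d$.

Replace each edge $e$ by
$$u(e)=\min\{\beta K,\ \max\{1,\lfloor c(e)/4\rfloor\}\}$$
parallel unit edges. The new graph has polynomial size. Since $\max\{1,\lfloor c(e)/4\rfloor\}\ge c(e)/8$, a cut that separates $d$ pairs has at least $\min\{\beta K,\alpha d/8\}=\beta d$ edges. Theorem 2 therefore routes all the remaining pairs, with at most $2u(e)$ paths on each original edge $e$.

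If $c(e)<4$, then $c(e)/\alpha<1$, so the first phase does not use $e$, and $e$ lies on at most 2 paths. If $c(e)\ge4$, then $e$ lies on at most $c(e)/\alpha+c(e)/2\le c(e)$ paths. This proves Theorem 1. □
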